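\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Removable Information Loss in Privacy Accounting:\\ Group Privacy, Subsampling, and zCDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-concentrated differential privacy (zCDP) parameter of DP-SGD does not depend on the sampling rate. For small rates, almost all of the zCDP bound is therefore slack relative to the R\'enyi curve. We show that a negligible change to the mechanism removes this information loss. Our main theorem concerns an arbitrary mechanism on at most $N$ records. Suppose it obeys the R\'enyi bounds of $\rho$-zCDP up to order $O(\log(N/\eta))$ for single records, and up to a constant order for groups. Then it is within total variation $\eta$, on every dataset, of a $(1+\gamma)\rho$-zCDP mechanism, where $\gamma>0$ is arbitrary. Nothing depends on the dimension or on the data universe.
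We deduce that $n$ adaptive $\rho_0$-zCDP steps, each run on a Poisson sample of rate $q$, are close to a $(1+\gamma)nq^2\rho_0$-zCDP mechanism when the total budget is fixed and $\rho_0$ is small. In the same regime, DP-SGD is close to a mechanism that satisfies Gaussian differential privacy exactly, with essentially its central-limit parameter. We also give a polynomial-time rejection step for DP-SGD that uses no additional gradients and attains the amplified zCDP parameter up to a factor arbitrarily close to $5$. Lower bounds show that $nq^2\rho_0$ is optimal, and that repairing the steps separately at the same gradient cost gives no amplification in high dimension.
\end{abstract}

\section{Introduction}

Zero-concentrated differential privacy (zCDP; \citealp{BS16}) and Gaussian differential privacy (GDP; \citealp{DRS22}) each describe a mechanism by one number. That number composes by a simple rule, controls events of arbitrarily small probability, and protects groups of every size. R\'enyi differential privacy (RDP; \citealp{Mir17}) keeps a whole curve instead. \citet{SYSW26} proved that the exact curve, if finite at some order above one, determines the privacy of a fixed pair of output distributions. They then measured what is lost when the curve is replaced by its zCDP bound.

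The loss is most severe for DP-SGD \citep{Aba16}. With $n$ steps, sampling rate $q$, and a large noise multiplier $z$, the RDP curve at low orders $\alpha$ is about $\alpha nq^2/(2z^2)$. The optimal zCDP parameter, however, is $n/(2z^2)$ for every $q>0$ \citep[Proposition~4.2]{SYSW26}. This failure of amplification by subsampling is usually treated as a limitation of the definition. It was one motivation for truncated CDP \citep{BDRS18}, and it is why analyses of minibatch methods that assume zCDP steps end with a weaker notion \citep[Remark~1]{MN25}.

The calculation behind it holds the mechanism fixed, and the value $n/(2z^2)$ comes from extremely unlikely outputs. Changing the mechanism on such outputs has almost no effect on utility. We therefore ask two questions.
(1) When can the gap between the RDP curve and the zCDP bound be removed by a change that is small in total variation?
(2) Can this be done for DP-SGD without losing the computational benefit of minibatches?

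For one pair of distributions, the first question is a matter of trimming tails. For a mechanism it is harder. A dataset has a different neighbor for every possible extra record, and one output distribution must serve all of them. In high dimension, every typical output of DP-SGD is a tail event for some neighbor.

\paragraph{Our Contributions.}
Table~\ref{tab} summarizes the consequences for DP-SGD.
\begin{itemize}
\item \textbf{Group privacy determines which information loss is removable.}
Up to a small change in total variation and a factor $1+\gamma$, the zCDP parameter is determined by low-order R\'enyi divergences for groups (Theorem~\ref{thm:main}).

\item \textbf{Sharp amplification for subsampled compositions.}
The whole transcript of a subsampled composition of arbitrary zCDP steps is close to a zCDP mechanism with the amplified parameter (Theorem~\ref{thm:amp}). For DP-SGD, the central-limit approximation becomes an exact GDP guarantee (Corollary~\ref{cor:gdp}). These statements hold for worst-case datasets and use no additional data.

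\item \textbf{An efficient algorithm and lower bounds.}
One rejection step at the end of training gives amplified zCDP up to a constant factor (Theorem~\ref{thm:alg}). The parameter in Theorem~\ref{thm:amp} is optimal, and a single step cannot be amplified using only its own batch (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Mechanism & zCDP parameter $\times\,2z^2$ & Computation\\
\midrule
DP-SGD & $n$ & $qNn$ gradients\\
Each record placed in exactly $qn$ batches & $nq$ & $qNn$ gradients\\
Theorem~\ref{thm:alg} & $(5+o(1))\,nq^2$ & $qNn$ gradients\\
Theorem~\ref{thm:amp} & $(1+o(1))\,nq^2$ & not efficient\\
Any mechanism close to DP-SGD & at least $(1-o(1))\,nq^2$ & arbitrary\\
\bottomrule
\end{tabular}
\caption{Guarantees when $nq^2/z^2$ is fixed and $z$ is large enough. Gradient counts are expectations. The second row follows from ordinary composition. The last row is Theorem~\ref{thm:lower}, for large $N$ and large dimension.}
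\label{tab}
\end{table}

\paragraph{Related Work.}
The failure of amplification for the unmodified mechanism is discussed by \citet{BDRS18} and \citet{Yu19} for zCDP, and by \citet{Reg26} for GDP. Amplification at bounded R\'enyi orders is well understood \citep{Aba16,BDRS18,MTZ19,Ste22}, and Lemma~\ref{lem:one} is a version of those results with the constant we need. Group privacy of subsampled mechanisms is studied by \citet{Jia24}, among others. The central limit theorems of \citet{DRS22} and \citet{Bu20} approximate the trade-off function of DP-SGD by a Gaussian one. Their error is additive, so they give no GDP guarantee.

Approximate zCDP \citep{BS16} discards an unlikely event that may depend on the neighboring pair, so it does not produce a single nearby zCDP mechanism. The purification method of \citet{Lin25} does produce a single mechanism, with pure DP, but it needs $\log(1/\delta)$ to grow linearly with the output dimension. Our construction takes a penalized minimum of densities. This idea comes from Lipschitz extension, and \citet{BCSZ18} used it with a linear penalty to extend pure-DP algorithms. What we add is a quadratic penalty and a tail bound on the minimizer, which together control all R\'enyi orders with a sharp constant. Our lower bound is a packing argument in the style of \citet{HT10} and \citet{BS16}. Other conflicts between privacy and sublinear time appear in \citet{Blo24} and \citet{MN25}. We know of no published construction that gives the transcript of DP-SGD an amplified zCDP or GDP guarantee in arbitrary dimension.

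\section{Removing the Information Gap}
\label{sec:main}

Fix a public bound $N$. A dataset $D$ places records in some of $N$ labeled slots. For $A\subseteq D$, the dataset $D\setminus A$ empties the slots of $A$. Two datasets are neighbors if one is obtained from the other by removing one record. A mechanism $\M$ assigns an output distribution $\M(D)$ to each dataset. The record space and the output space are arbitrary.

A mechanism is $(\rho,\omega)$-tCDP if $D_\alpha(\M(D)\|\M(D'))\le\rho\alpha$ for all ordered neighbors and all $1<\alpha\le\omega$. It is $\rho$-zCDP if this holds for all $\alpha>1$. We say that $\M'$ is \emph{$\eta$-close} to $\M$ if the total variation distance between $\M'(D)$ and $\M(D)$ is at most $\eta$ for every $D$. The mechanism $\M'$ may output an additional failure symbol $\bot$. Throughout, $\eta\in(0,1)$ and
\[
\lambda:=\log(4N/\eta)>1.
\]

\begin{theorem}[Group privacy at low orders gives zCDP]
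\label{thm:main}
For all $\rho>0$ and $\gamma\in(0,1)$ there is a constant $C=C(\rho,\gamma)$ with the following property. Suppose that for every dataset $D$ and every $A\subseteq D$ of size $k\ge1$,
\begin{equation}\label{eq:group}
\max\bigl\{D_\alpha(\M(D)\|\M(D\setminus A)),\;
D_\alpha(\M(D\setminus A)\|\M(D))\bigr\}\le\rho\alpha k^2
\end{equation}
whenever $1<\alpha\le C\max\{1,\lambda/k\}$. Then $\M$ is $\eta$-close to a $(1+\gamma)\rho$-zCDP mechanism.
\end{theorem}

\textbf{Remark.}
Conversely, every $\rho$-zCDP mechanism satisfies \eqref{eq:group} at all orders \citep{BS16}. So, up to the factor $1+\gamma$ and an additional distance $\eta$, being close to a $\rho$-zCDP mechanism is equivalent to being close to one that satisfies the hypothesis. By group privacy for tCDP, the hypothesis holds if $\M$ is $(\rho,C\lambda)$-tCDP and satisfies \eqref{eq:group} up to the constant order $C$. Some assumption on large groups is needed, since tCDP alone can be exponentially more accurate than zCDP \citep{BDRS18}.

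\textbf{The construction.}
If $f_D$ is the output density, we replace it by
\begin{equation}\label{eq:min}
g_D:=\min_{A\subseteq D}e^{\Psi(|A|)}f_{D\setminus A},
\qquad \Psi(k):=b\rho\,k(k+2k_0),
\end{equation}
where $b$ is a large constant and $k_0$ is of order $\lambda$. Suppose the minimum is attained by a set of size $k$. An added record can be put into that set, so its privacy loss is at most $\Psi(k+1)-\Psi(k)$, whatever the record is. On the other hand, minimality means that every part of the set has a large likelihood ratio. Applying \eqref{eq:group} to a small part gives a Gaussian tail for $k$ with the right constant. Rare random deletions of records handle the opposite direction, and the missing mass is sent to $\bot$. The proof is in Appendix~\ref{app:main}.

\section{Poisson Subsampling}
\label{sec:amp}

\subsection{Arbitrary zCDP Steps}

Let $\A_1,\dots,\A_n$ be mechanisms such that $\A_j(\,\cdot\,;y_{<j})$ is $\rho_0$-zCDP for every history $y_{<j}$. Their \emph{$q$-subsampled composition} draws independent batches $S_1,\dots,S_n$, each containing every record independently with probability $q\in(0,1]$. It releases $(Y_1,\dots,Y_n)$, where $Y_j\sim\A_j(S_j;Y_{<j})$. Put
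\[
\Lambda:=\max\{1,\log(1/q)\}.
\]

\begin{theorem}[Sharp amplification under composition]
\label{thm:amp}
For all $\rho>0$ and $\gamma\in(0,1)$ there is $c=c(\rho,\gamma)>0$ such that, if
\[
nq^2\rho_0\le\rho
\qquad\text{and}\qquad
\rho_0\le c\min\{1,\Lambda/\lambda\},
\]
then the $q$-subsampled composition is $\eta$-close to a $(1+\gamma)\rho$-zCDP mechanism.
\end{theorem}

The second condition always holds when $\rho_0\le c/\lambda$. If $q\le(\eta/N)^a$ for a fixed $a>0$, then a small \emph{constant} $\rho_0$ suffices.

The composition itself need not satisfy \eqref{eq:group}, because all members of a large group may land in the same batches. Such sampling patterns are rare, and they can be described without looking at the records. We discard them first and then apply \eqref{eq:min}.

\subsection{Gaussian Differential Privacy}

With the clipping norm scaled to one, DP-SGD is the case
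\begin{equation}\label{eq:sgd}
Y_j=\sum_{i\in S_j}v_{ij}+Z_j,\qquad Z_j\sim\mathcal N(0,z^2I_d),\qquad\|v_{ij}\|\le1,
\end{equation}
where $v_{ij}$ is any function of record $i$ and $Y_{<j}$. Here $\rho_0=1/(2z^2)$. A mechanism is $\mu$-GDP if neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. The central limit theorem suggests $\mu\approx q\sqrt n/z$ for DP-SGD, but its true worst-case parameter is $\sqrt n/z$.

\begin{corollary}[Exact GDP at the central-limit parameter]
\label{cor:gdp}
For all $\mu>0$ and $\gamma\in(0,1)$ there is $c=c(\mu,\gamma)>0$ such that DP-SGD with $q\sqrt n/z\le\mu$ and $z^{-2}\le c\min\{1,\Lambda/\lambda\}$ is $\eta$-close to a $(1+\gamma)\mu$-GDP mechanism.
\end{corollary}

Both results are proved in Appendix~\ref{app:amp}.

\section{An Efficient Algorithm for DP-SGD}
\label{sec:alg}

Evaluating \eqref{eq:min} requires the output density on every sub-dataset. For DP-SGD a much simpler rule works at the price of a constant factor. Given $\rho>0$ and $\gamma\in(0,1/10]$, set $\Delta:=2(1+\gamma)\rho$.

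\paragraph{DP-SGD with Rejection.}
\begin{enumerate}[itemsep=2pt]
\item Delete each record independently with probability $\eta/(4N)$. Run \eqref{eq:sgd} on the remaining records, releasing nothing.
\item For each remaining record $i$, compute
\[
X_i:=\sum_{j:\,i\in S_j}
\left(\frac{\langle Z_j,v_{ij}\rangle+\|v_{ij}\|^2/2}{z^2}-\gamma\right)_+ .
\]
Let $X:=\max_iX_i$, with $X=0$ if no record remains.
\item If two records share more than $\Delta z^2$ batches, output $\bot$. Otherwise release $(Y_1,\dots,Y_n)$ with probability $(1-\eta/2)\exp\{-X-X^2/(2\Delta)\}$, and output $\bot$ with the remaining probability.
\end{enumerate}
The extra work is one inner product and one norm for each gradient already computed, and $O(\sum_j|S_j|^2)$ counter updates.

\begin{theorem}[Amplified zCDP at the gradient cost of DP-SGD]
\label{thm:alg}
There is $C=C(\rho,\gamma)$ such that, if $nq^2/(2z^2)\le\rho$ and $z^2\ge C(\lambda^2+\log n)$, then DP-SGD with rejection is $\eta$-close to DP-SGD and satisfies $(5+7\gamma)\rho$-zCDP.
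\end{theorem}

The factor $e^{-X}$ cancels the large values of a new record's likelihood ratio. For a fixed transcript, the new record also changes the noise that the other records see. The overlap test limits its effect on each $X_i$ to $\Delta$, and the quadratic term pays for that change. The proof is in Appendix~\ref{app:alg}.

For fixed $\rho$ and $\gamma$, take $z=\Theta(\log(Nn/\eta))$ and $q=z\sqrt{2\rho/n}$, with $n$ large enough that $q\le1$. The noise in the normalized gradient $Y_j/(qN)$ then equals that of full-batch noisy gradient descent calibrated to $\rho$-zCDP. The expected number of gradients falls from $Nn$ to $O(N\sqrt n\log(Nn/\eta))$, and the guarantee is still $O(\rho)$-zCDP. By the conversion of \citet{CPA26}, it is also $O(\sqrt\rho)$-GDP.

\section{Lower Bounds}
\label{sec:lower}

Let each record be a list of $n$ vectors in the unit ball of $\R^d$, and let $v_{ij}$ be the $j$th vector of record $i$. A \emph{probing algorithm} accesses the data only through adaptive probes $(i,j)$. A probe returns $v_{ij}$, or $0$ if slot $i$ is empty.

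\begin{theorem}[Cost of imitating DP-SGD]
\label{thm:lower}
Fix $N,n,q,z,\rho$, a nonempty set $\mathcal J$ of steps, and an integer $1\le B\le N$. Suppose that for infinitely many $d$ there is a $\rho$-zCDP probing algorithm that is $1/4$-close to DP-SGD. Suppose also that on every dataset, with probability at least $3/4$, its probes with $j\in\mathcal J$ involve at most $B$ slots. Then
\[
B\sqrt\rho\;\ge\;
\frac{\sqrt{|\mathcal J|}\,qN-3\sqrt{qN+z^2}}{\sqrt2\,z}
-\sqrt{\log\Bigl(3\tbinom NB\Bigr)} .
\]
For $B=N$, the conclusion holds for arbitrary mechanisms.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We record two cases, both with $z\ge1$.

\textbf{The amplified parameter is optimal.}
Taking all steps and $B=N$ gives $\sqrt\rho\ge\sqrt{nq^2/(2z^2)}-5/\sqrt N$. Hence the leading constant in Theorem~\ref{thm:amp} cannot be improved. The same holds for Corollary~\ref{cor:gdp}, because $\mu$-GDP implies $(\mu^2/2)$-zCDP.

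\textbf{The steps cannot be repaired separately.}
Take one step and $B=(1+o(1))qN$, and let $qN/\{z^2\log(e/q)\}\to\infty$. Since $\log\binom NB\le B\log(eN/B)$, we obtain $\rho\ge(1-o(1))/(2z^2)$. Thus no mechanism that imitates one step at the cost of one batch gains anything from subsampling. Adding $n$ such parameters returns $n/(2z^2)$. Theorem~\ref{thm:alg} avoids this bound because its rejection rule couples the steps.

\section{Discussion and Limitations}

The gap measured by \citet{SYSW26} belongs to a particular mechanism. Theorem~\ref{thm:main} shows that the part of it not visible in low-order group privacy disappears under a negligible perturbation. For long subsampled compositions of small steps, that is asymptotically the whole gap.

Our constants depend on the total budget and are not optimized. We make no claim at the noise multipliers near one that are common in practice. The sharp construction is not efficient, and we do not know whether the factor $5$ can be reduced to $1$ in polynomial time. Both constructions decide whether to release after the last step. They cover the final model and all checkpoints, but not releases made during training. The analysis also assumes exact real arithmetic.

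\begin{thebibliography}{99}
\small
\bibitem[Abadi et~al.(2016)]{Aba16} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{CCS}, 2016.
\bibitem[Berend and Kontorovich(2013)]{BK13} D.~Berend and A.~Kontorovich. On the concentration of the missing mass. \emph{Electronic Communications in Probability}, 18, 2013.
\bibitem[Blocki et~al.(2024)]{Blo24} J.~Blocki, H.~Fichtenberger, E.~Grigorescu, and T.~Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262, 2024.
\bibitem[Borgs et~al.(2018)]{BCSZ18} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
\bibitem[Bu et~al.(2020)]{Bu20} Z.~Bu, J.~Dong, Q.~Long, and W.~J. Su. Deep learning with Gaussian differential privacy. \emph{Harvard Data Science Review}, 2(3), 2020.
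\bibitem[Bun and Steinke(2016)]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem[Bun et~al.(2018)]{BDRS18} M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke. Composable and versatile privacy via truncated CDP. In \emph{STOC}, 2018.
\bibitem[Chen et~al.(2026)]{CPA26} Y.-W. Chen, A.~Pandey, and J.~Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.
\bibitem[Dong et~al.(2022)]{DRS22} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society B}, 84(1):3--37, 2022.
\bibitem[Hardt and Talwar(2010)]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem[Jiang et~al.(2024)]{Jia24} Y.~Jiang, X.~Luo, Y.~Yang, and X.~Xiao. Calibrating noise for group privacy in subsampled mechanisms. \emph{PVLDB}, 18, 2024.
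\bibitem[Kearns and Saul(1998)]{KS98} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. In \emph{UAI}, 1998.
\bibitem[Lin et~al.(2025)]{Lin25} Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
\bibitem[Menart and Nikolov(2025)]{MN25} M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem[Mironov(2017)]{Mir17} I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.
\bibitem[Mironov et~al.(2019)]{MTZ19} I.~Mironov, K.~Talwar, and L.~Zhang. R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.
\bibitem[Regehr et~al.(2026)]{Reg26} M.~Regehr, B.~Hu, E.~Leeman, P.~Manurangsi, P.~Tholoniat, and M.~L\'ecuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.
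\bibitem[Steinke(2022)]{Ste22} T.~Steinke. Composition of differential privacy \& privacy amplification by subsampling. arXiv:2210.00597, 2022.
\bibitem[Su et~al.(2026)]{SYSW26} B.~Su, Q.~Yang, Y.~Su, and C.~Wang. Unifying privacy accounting: Information equivalence and information loss. arXiv:2610.02414, 2026.
\bibitem[Yu et~al.(2019)]{Yu19} L.~Yu, L.~Liu, C.~Pu, M.~E. Gursoy, and S.~Truex. Differentially private model publishing for deep learning. arXiv:1904.02200, 2019.
\bibitem[Zhu et~al.(2022)]{ZDW22} Y.~Zhu, J.~Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. In \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

For finite measures and $\alpha>1$, let $I_\alpha(P,Q):=\int(dP/dQ)^\alpha\,dQ$ if $P\ll Q$, and $I_\alpha(P,Q):=\infty$ otherwise. For probability measures, $I_\alpha=\exp\{(\alpha-1)D_\alpha\}$, and $D_\alpha$ is nondecreasing in $\alpha$. We use three standard facts.
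\begin{itemize}[itemsep=1pt]
\item \emph{Convexity.} $I_\alpha$ is jointly convex, homogeneous of degree one, increasing in $P$, and decreasing in $Q$.
\item \emph{Composition.} Bounds on $I_\alpha$ that hold for each step and every history multiply under adaptive composition \citep{Mir17}.
\item \emph{Group privacy.} A $(\rho,\omega)$-tCDP mechanism satisfies $D_\alpha\le\rho\alpha k^2$ for datasets at distance $k$ and $1<\alpha\le\omega/k$. This includes $\omega=\infty$ \citep{BS16,BDRS18}.
\end{itemize}
When a proof yields a factor $1+O(\gamma)$ with an absolute implied constant, the stated factor $1+\gamma$ follows by rescaling $\gamma$.

\subsection{Completing a Family of Sub-probability Measures}

A \emph{$\delta$-thinning} of $\M$ is a family of measures $G_D\le\M(D)$, each of mass at least $1-\delta$. Let $\widetilde D$ be obtained by deleting each record of $D$ independently with probability $e^{-\lambda}=\eta/(4N)$, and put $\overline G_D:=\EE G_{\widetilde D}$. The \emph{completion} of the thinning is the mechanism with law $(1-\eta/2)\overline G_D$ on ordinary outputs and the remaining mass on $\bot$.

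\begin{lemma}\label{lem:complete}
For $\rho>0$ and $\gamma\in(0,1)$ there are $C_0,C_1\ge1$, depending only on $\rho$ and $\gamma$, such that the following holds. Let $\M$ be $(\rho,C_0\lambda)$-tCDP, and let $(G_D)$ be a $\delta$-thinning with $\delta=e^{-C_1\lambda^2}$. Suppose that
\[
I_\alpha(G_D,G_{D\setminus\{x\}})\le2e^{\rho\alpha^2}
\qquad\text{for all $D$, $x\in D$, and $\alpha>1$.}
\]
Then the completion is $\eta$-close to $\M$ and is $(1+\gamma)\rho$-zCDP.
\end{lemma}

\begin{proof}
Some record is deleted with probability at most $\eta/4$, and $\delta\le\eta/4$. The distance is therefore at most $\eta/4+\delta+\eta/2\le\eta$. Put $\omega=C_0\lambda$ and $\theta=\gamma^2\rho$. Fix $D'=D\setminus\{x\}$, and let $(P',Q')$ be $(\overline G_D,\overline G_{D'})$ in either order.

\emph{Orders $\alpha\ge\omega$.} Deleting the same records from $D$ and $D'$ gives
\[
\overline G_D=(1-e^{-\lambda})\,\EE G_{\widetilde{D'}\cup\{x\}}+e^{-\lambda}\,\overline G_{D'} .
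\]
Convexity yields $I_\alpha(\overline G_D,\overline G_{D'})\le2e^{\rho\alpha^2}$. Also $\overline G_{D'}\le e^\lambda\overline G_D$, so $I_\alpha(\overline G_{D'},\overline G_D)\le e^{\lambda\alpha}$. For large enough $C_0\ge1/\rho$,
\begin{equation}\label{eq:high}
I_\alpha(P',Q')\le2e^{\rho\alpha^2}\le e^{(1+\gamma)\rho\alpha(\alpha-1)},\qquad\alpha\ge\omega.
\end{equation}

\emph{Orders $\alpha\le\omega$.} Define $(P,Q)$ like $(P',Q')$, with $\M$ in place of $G$. Then $P'\le P$ and $Q'\le Q$, and convexity gives $I_\alpha(P,Q)\le e^{\rho\alpha(\alpha-1)}$. The set $E=\{dQ'/dQ<1-\sqrt\delta\}$ satisfies $Q'(E)\le Q(E)\le\sqrt\delta$, because $Q-Q'$ has mass at most $\delta$. Its complement contributes at most $(1-\sqrt\delta)^{-\omega}I_\alpha(P,Q)$ to $I_\alpha(P',Q')$. By H\"older's inequality and \eqref{eq:high}, $E$ contributes at most
\[
I_{2\omega}(P',Q')^{\alpha/(2\omega)}Q'(E)^{1-\alpha/(2\omega)}
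\le\sqrt2\,e^{2\rho\omega^2}\delta^{1/4}.
\]
For large enough $C_1$, it follows that $I_\alpha(P',Q')\le e^{\rho\alpha(\alpha-1)+\theta}$.

\emph{The failure symbol.} Its probability lies in $[\eta/2,\eta/2+\delta]$ on every dataset. It contributes at most $(\eta/2)(1+2\delta/\eta)^\alpha\le(\eta/2)e^{\theta\alpha}$ for large $C_1$, since $1/\eta\le e^\lambda$.

The completion therefore satisfies $I_\alpha\le\exp\{(1+\gamma)\rho\alpha(\alpha-1)+\theta\alpha\}$ for all $\alpha>1$. For $\alpha\ge1+\gamma$ this gives $D_\alpha\le(1+2\gamma)\rho\alpha$. For smaller $\alpha$ we have $D_\alpha\le D_{1+\gamma}\le(1+\gamma)(1+2\gamma)\rho$.
\end{proof}

\subsection{The Minimum over Sub-datasets}

\begin{lemma}\label{lem:min}
For $\rho>0$, $\gamma\in(0,1)$, and $C_1\ge1$ there is $C_2=C_2(\rho,\gamma,C_1)\ge3$ such that the following holds. Let $(F_D)$ be sub-probability measures such that, for all $A\subseteq D$ of size $k\ge1$,
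\begin{equation}\label{eq:hyp}
I_\alpha(F_D,F_{D\setminus A})\le e^{\rho\alpha^2k^2},
\qquad1<\alpha\le C_2\max\{1,\lambda/k\}.
\end{equation}
Then there are measures $G_D\le F_D$ such that $F_D-G_D$ has mass at most $e^{-C_1\lambda^2}$ and
\[
I_\alpha(G_D,G_{D\setminus\{x\}})\le2e^{(1+\gamma)\rho\alpha^2}
\qquad\text{for all $D$, $x\in D$, and $\alpha>1$.}
\]
\end{lemma}

\begin{proof}
Choose $b\ge8$ with $(1+1/b)^2/(1-4/b)\le1+\gamma$. Set
\[
C'=\max\{b,\,2/\rho,\,\sqrt{C_1/\rho}\},\qquad k_0=C'\lambda,\qquad C_2=3bC'.
\]
Let $G_D$ have the density \eqref{eq:min}, where $f_{D\setminus A}$ is the density of $F_{D\setminus A}$. Only finitely many measures occur in this minimum, and $G_D$ does not depend on the choice of a measure dominating them. For a size $k$, write $w=k+k_0$, so that $\Psi(k)=b\rho(w^2-k_0^2)$. Since $\rho w/2\ge\lambda$,
\begin{equation}\label{eq:count}
\tbinom Nk\le e^{\lambda k}\le e^{\rho w^2/2},
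\qquad
\sum_{k\ge1}e^{-\rho w^2/2}\le\sum_{k\ge1}e^{-\lambda k}\le1.
\end{equation}

\emph{Lost mass.} The choice $A=\emptyset$ gives $g_D\le f_D$. Strict inequality requires $f_D>e^{\Psi(k)}f_{D\setminus A}$ for some $A$ of size $k\ge1$. Take $a=bw/(4k)$. Then $2\le a\le(b/2)\max\{1,k_0/k\}$, so \eqref{eq:hyp} applies. Using $a-1\ge a/2$ and $\Psi(k)\ge b\rho kw$, Markov's inequality gives
\[
F_D\{f_D>e^{\Psi(k)}f_{D\setminus A}\}
\le e^{-(a-1)\Psi(k)+\rho a^2k^2}
\le e^{-b^2\rho w^2/16}\le e^{-4\rho w^2}.
\]
By \eqref{eq:count}, the sum over $A$ is at most $e^{-3\rho k_0^2}\le e^{-C_1\lambda^2}$.

\emph{A pointwise bound.} Fix $D'=D\setminus\{x\}$. Partition the output space into sets $E_A$, $A\subseteq D'$, according to the minimizer defining $g_{D'}$, with ties broken by a fixed order. Let $k=|A|$. The set $A\cup\{x\}$ is a candidate in the definition of $g_D$, so
\begin{equation}\label{eq:point}
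g_D\le e^{\Psi(k+1)-\Psi(k)}g_{D'}=e^{b\rho(2w+1)}g_{D'}\qquad\text{on }E_A.
\end{equation}

\emph{The empty minimizer.} On $E_\emptyset$ we have $g_{D'}=f_{D'}$ and $g_D\le f_D$. For $\alpha\le C_2\lambda$, this set contributes at most $e^{\rho\alpha^2}$ to $I_\alpha(G_D,G_{D'})$, by \eqref{eq:hyp}. For $\alpha>C_2\lambda$ the same bound follows from \eqref{eq:point}, since $C_2\lambda\ge b(2k_0+1)$.

\emph{Nonempty minimizers.} Let $k\ge1$, $m=\min\{k,\lceil w/b\rceil\}$, and $a=bw/m>1$. Since $w\ge b$, we have $m\le2w/b$. If $m=\lceil w/b\rceil$, then $a\le b^2\le C_2$. Otherwise $k<w/b$, so $w\le2k_0$ and $a\le C_2\lambda/m$. In both cases \eqref{eq:hyp} applies at order $a$ to groups of size $m$.

Fix $A'\subset A$ with $k-m$ elements. On $E_A$, minimality gives
\[
f_{D'\setminus A'}\ge e^{\Psi(k)-\Psi(k-m)}f_{D'\setminus A}
=e^{b\rho m(2w-m)}f_{D'\setminus A}.
\]
Markov's inequality now yields
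\begin{align*}
G_{D'}(E_A)=e^{\Psi(k)}F_{D'\setminus A}(E_A)
&\le e^{\Psi(k)-ab\rho m(2w-m)}\,I_a(F_{D'\setminus A'},F_{D'\setminus A})\\
&\le\exp\{b\rho w^2-b^2\rho w(2w-m)+b^2\rho w^2\}\\
&\le\exp\{-(1-3/b)b^2\rho w^2\}.
\end{align*}
By \eqref{eq:count} and \eqref{eq:point}, the sets of size $k$ together contribute at most
\[
\exp\Bigl\{\tfrac12\rho w^2-b\rho w^2
+\bigl[2(1+1/b)\alpha\rho\,bw-(1-4/b)\rho(bw)^2\bigr]\Bigr\}
\le e^{-\rho w^2/2}\,e^{(1+\gamma)\rho\alpha^2}.
\]
Here we maximized the bracket over $bw$. Summing over $k\ge1$ and adding the contribution of $E_\emptyset$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $C_0,C_1$ from Lemma~\ref{lem:complete} for $((1+\gamma)\rho,\gamma)$. Then take $C_2$ from Lemma~\ref{lem:min} for $(\rho,\gamma,C_1)$, and let $C=\max\{C_0,C_2\}$. The hypothesis gives \eqref{eq:hyp} for $F_D=\M(D)$, and its case $k=1$ shows that $\M$ is $(\rho,C_0\lambda)$-tCDP. Lemma~\ref{lem:min} produces a thinning to which Lemma~\ref{lem:complete} applies. The completion is $\eta$-close to $\M$ and $(1+\gamma)^2\rho$-zCDP.
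\end{proof}

\section{Proofs for Section~\ref{sec:amp}}
\label{app:amp}

The Kearns--Saul inequality \citep{KS98,BK13} states that, for $0<q<1$ and real $x$,
\[
\log(1-q+qe^x)\le qx+\frac{(1-2q)\,x^2}{4\log\{(1-q)/q\}} .
\]
The coefficient of $x^2$ is at most $1/8$, its limiting value at $q=1/2$. For $q<1/2$ it is also at most $1/\{4\log(1/q)\}$, because $-\log(1-q)\le2q\log2\le2q\log(1/q)$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:ks}
qx\le\log(1-q+qe^x)\le qx+\frac{x^2}{4\Lambda},\qquad0<q\le1.
\end{equation}

\subsection{One Record}

\begin{lemma}\label{lem:one}
For $\gamma\in(0,1)$ there is $c_1=c_1(\gamma)>0$ such that, if $\rho_0\le c_1$, the $q$-subsampled composition is $((1+\gamma)nq^2\rho_0,\;c_1\Lambda/\rho_0)$-tCDP.
\end{lemma}

\begin{proof}
By composition and convexity, it suffices to treat one step, with the history and the batch $S$ of the other records fixed. Let $W>0$ be the likelihood ratio of $\A_j(S\cup\{x\})$ to $\A_j(S)$, and take expectations under the latter. Then $\EE W=1$, and $\EE W^b\le e^{\rho_0b(b-1)}$ for $b\notin[0,1]$. Let $1<\alpha\le c_1\Lambda/\rho_0$. The two directions correspond to $a=\alpha$ and $a=1-\alpha$, and in both we must show
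\begin{equation}\label{eq:goal}
\EE(1-q+qW)^a\le e^{(1+\gamma)u},\qquad u:=\rho_0q^2a(a-1).
\end{equation}

Define $h(b)=\EE\int_1^W(W-s)s^{b-2}\,ds$. This function is convex, and it equals $(\EE W^b-1)/\{b(b-1)\}$ for $b\ne0,1$. Thus $h(b)\le\rho_0\int_0^1e^{r\rho_0b(b-1)}dr$ outside $[0,1]$, and convexity gives $h\le\rho_0$ on $[0,1]$. For every real $b$, therefore,
\begin{equation}\label{eq:h}
h(b)\le\rho_0\int_0^1e^{r\rho_0(b-1/2)^2}\,dr.
\end{equation}
Let $\xi$ be normal with mean $2+(a-2)q$ and variance $\sigma^2=(a-2)_+/(2\Lambda)$. By \eqref{eq:ks}, $(1-q+qs)^{a-2}\le\EE s^{\xi-2}$ for all $s>0$. Taylor's formula with integral remainder then gives
\begin{equation}\label{eq:taylor}
\EE(1-q+qW)^a\le1+a(a-1)q^2\,\EE h(\xi).
\end{equation}
The mean of $\xi-1/2$ is $m=q(a-1/2)+\tfrac32(1-q)$, so $m^2\le(1+\gamma/2)q^2a(a-1)+8/\gamma$. Also $2\rho_0\sigma^2\le c_1$. For small enough $c_1$ and all $r\in[0,1]$,
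\[
\EE e^{r\rho_0(\xi-1/2)^2}
=\frac{\exp\{r\rho_0m^2/(1-2r\rho_0\sigma^2)\}}{\sqrt{1-2r\rho_0\sigma^2}}
\le(1+\gamma)e^{r(1+\gamma)u}.
\]
By \eqref{eq:h}, the right side of \eqref{eq:taylor} is at most $1+(1+\gamma)u\int_0^1e^{r(1+\gamma)u}dr=e^{(1+\gamma)u}$. This is \eqref{eq:goal}.
\end{proof}

\subsection{Small Random Groups}

\begin{lemma}\label{lem:light}
For $\gamma\in(0,1)$, $j_1\ge1$, and $\beta\ge3$ there is $c_2=c_2(\gamma,j_1,\beta)>0$ such that the following holds. Let $\A$ be $\rho_0$-zCDP with $\rho_0\le c_2$, and let $S$ be a dataset. Let $T$ be a random set of further records with $|T|\le j_1$ and $\EE|T|\le u\le j_1$. Then
\[
I_\alpha\bigl(\EE_T\A(S\cup T),\A(S)\bigr)\le e^{(1+\gamma)^2\rho_0\alpha^2u^2},\qquad1<\alpha\le\beta.
\]
\end{lemma}

\begin{proof}
Let $W_T$ be the likelihood ratio of $\A(S\cup T)$ to $\A(S)$. Norms are taken under $\A(S)$. For fixed $T\ne\emptyset$, put $r=|T|\sqrt{\rho_0}$, which is small when $c_2$ is small. Group privacy gives $\EE W_T^a\le e^{r^2a(a-1)}$ for $a\notin[0,1]$. Taking $a=2$ gives $\|W_T-1\|_2^2\le2(1+\gamma)r^2$. Taking $a=\pm1/r$ gives $\EE e^{|\log W_T|/r}\le2e^2$. Since $|e^x-1|\le|x|e^{|x|}$, it follows that $\|W_T-1\|_\beta=O_\beta(r)$ once $r\le1/(2\beta)$.

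The variable $U=\EE_TW_T-1$ has mean zero. Minkowski's inequality gives $\|U\|_2^2\le2(1+\gamma)\rho_0u^2$ and $\|U\|_\beta=O_\beta(u\sqrt{\rho_0})$. Uniformly for $U\ge-1$ and $1<\alpha\le\beta$,
\[
(1+U)^\alpha\le1+\alpha U+\tfrac12\alpha^2U^2+O_\beta(|U|^3+|U|^\beta).
\]
Hence $I_\alpha\le1+(1+\gamma)\alpha^2\rho_0u^2+O_\beta((u\sqrt{\rho_0})^3)$. For small $c_2$, the last term is at most $\gamma\rho_0u^2$.
\end{proof}

\subsection{Unusually Large Intersections}

\begin{lemma}\label{lem:heavy}
For $\gamma\in(0,1)$ there is $j_1=j_1(\gamma)\ge4$ such that the following holds for all $k\ge1$ and $q\in(0,1]$. Let $J\sim\operatorname{Bin}(k,q)$, $H=J^2\,\one\{J>\max((1+\gamma)qk,\,j_1)\}$, and $\tau=\gamma^2\Lambda/8$. Then
\[
\EE e^{\tau H/k}\le e^{\gamma\tau q^2k/2}.
\]
\end{lemma}

\begin{proof}
Let $i>\max((1+\gamma)qk,j_1)$, so that $i-qk\ge\gamma i/2$. Chernoff's method with \eqref{eq:ks} gives
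\[
\Pbb(J\ge i)\le e^{-\Lambda(i-qk)^2/k}\le e^{-2\tau i^2/k}.
\]
With $u=qk/i$, the multiplicative Chernoff bound gives
\[
\Pbb(J\ge i)\le(ue^{1-u})^i\le(eu)^4\theta^{i-4},
\qquad\theta:=\max_{0\le s\le1/(1+\gamma)}se^{1-s}<1 .
\]
The geometric mean of these bounds shows that $i^2e^{\tau i^2/k}\Pbb(J=i)\le e^2(qk)^2\theta^{(i-4)/2}$. For large $j_1$, summing over $i$ gives $\EE[He^{\tau H/k}]\le\gamma(qk)^2/2$. The claim follows from $e^y\le1+ye^y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:amp}}

\begin{proof}
Put $\rho'=(1+4\gamma)\rho$. Take $C_0,C_1$ from Lemma~\ref{lem:complete} for $((1+\gamma)\rho',\gamma)$, take $C_2$ from Lemma~\ref{lem:min} for $(\rho',\gamma,2C_1)$, and take $j_1$ from Lemma~\ref{lem:heavy}. The constant $c$ is chosen last. For small $c$, Lemma~\ref{lem:one} shows that the composition $\M$ is $((1+\gamma)\rho,\max\{C_0,C_2\}\lambda)$-tCDP.

\emph{Admissible patterns.} For $A\subseteq D$ of size $k$, call step $j$ \emph{heavy for $A$} if $|A\cap S_j|>\max((1+\gamma)qk,j_1)$. Call the pattern $(S_1,\dots,S_n)$ \emph{admissible} if
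\begin{equation}\label{eq:adm}
\sum_{j\text{ heavy for }A}|A\cap S_j|^2\le\frac{\gamma\rho k^2}{\rho_0}
\qquad\text{for every $A\subseteq D$ of size $k\ge\lambda$.}
\end{equation}
An admissible pattern remains admissible when restricted to a sub-dataset. By Lemma~\ref{lem:heavy} and $nq^2\le\rho/\rho_0$, a given $A$ violates \eqref{eq:adm} with probability at most
\[
\exp\Bigl\{\frac{n\gamma\tau q^2k}2-\frac{\tau\gamma\rho k}{\rho_0}\Bigr\}
\le\exp\Bigl\{-\frac{\gamma^3\rho\Lambda k}{16\rho_0}\Bigr\}
\le\exp\Bigl\{-\frac{\gamma^3\rho}{16c}\lambda k\Bigr\}.
\]
There are at most $e^{\lambda k}$ sets of size $k$. For small $c$, the pattern is therefore inadmissible with probability at most $e^{-2C_1\lambda^2}$. Define
\[
F_D(E):=\Pbb(\text{the pattern is admissible and the transcript lies in }E).
\]

We verify \eqref{eq:hyp} with parameter $\rho'$. Fix $A\subseteq D$ of size $k$, and condition on the pattern of $D\setminus A$. If it is inadmissible, both conditional measures vanish. By convexity, we may thus assume that it is fixed and admissible. The conditional version of $F_{D\setminus A}$ is then an ordinary transcript distribution.

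\emph{Groups with $k<\lambda$.} Drop the admissibility requirement from $F_D$, which can only increase $I_\alpha$. With the other records' batches fixed, the transcript is a $q$-subsampled composition of $\rho_0$-zCDP steps acting on subsets of $A$. It is $((1+\gamma)\rho,C_2\lambda)$-tCDP by Lemma~\ref{lem:one}. Group privacy gives \eqref{eq:hyp} for $\alpha\le C_2\lambda/k$.

\emph{Groups with $k\ge\lambda$.} Here $\alpha\le C_2$. In $F_D$, keep only the requirement \eqref{eq:adm} for this set $A$. Condition further on which steps are heavy for $A$ and on $A\cap S_j$ at those steps. This determines whether the requirement holds, and by convexity we may assume that it does. By group privacy, the heavy steps together contribute a factor at most $e^{\gamma\rho\alpha^2k^2}$.

At the other steps, the sets $A\cap S_j$ remain independent. Each has size at most $\max((1+\gamma)qk,j_1)$ and expected size at most $qk$. Each such step contributes a factor at most $e^{(1+\gamma)^2\rho_0\alpha^2q^2k^2}$. If $(1+\gamma)qk\ge j_1$, this follows from group privacy and convexity. Otherwise it follows from Lemma~\ref{lem:light} with $u=qk$ and $\beta=C_2$, provided $c\le c_2$. Composition gives \eqref{eq:hyp}, since $\gamma+(1+\gamma)^2\le1+4\gamma$.

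Lemma~\ref{lem:min} now gives measures $G_D\le F_D\le\M(D)$. Their total missing mass is at most $2e^{-2C_1\lambda^2}\le e^{-C_1\lambda^2}$. By Lemma~\ref{lem:complete}, their completion is $\eta$-close to $\M$ and $(1+\gamma)^2\rho'$-zCDP.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gdp}}

\begin{proof}
Write $\delta_{P\|Q}(\eps)=\sup_E\{P(E)-e^\eps Q(E)\}$ and $\mu'=(1+\gamma)\mu$. By \citet{DRS22}, a mechanism is $\mu'$-GDP if and only if, for all ordered neighbors and all $\eps\ge0$, this profile is at most
\[
\delta_{\mu'}(\eps):=\Phi(-\eps/\mu'+\mu'/2)-e^\eps\Phi(-\eps/\mu'-\mu'/2).
\]
Let $\rho'=(1+\gamma)\mu^2/2<\mu'^2/2$. A $\rho'$-zCDP mechanism has profile at most $e^{-(\eps-\rho')^2/(4\rho')}$ for $\eps\ge\rho'$ \citep{BS16}. Since $\log\delta_{\mu'}(\eps)\sim-\eps^2/(2\mu'^2)$, the required inequality holds beyond some $\eps_0=\eps_0(\mu,\gamma)$. Choose $\zeta>0$ with $\delta_{\mu'}\ge\delta_\mu+2\zeta$ on $[0,\eps_0]$.

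Apply Theorem~\ref{thm:amp} with $\rho=\mu^2/2$ and distance $\min\{\eta,\zeta/(1+e^{\eps_0})\}$. This changes $\lambda$ by at most a constant factor. The resulting mechanism is $\rho'$-zCDP, and on $[0,\eps_0]$ its profiles are within $\zeta$ of those of DP-SGD. It remains to show that the latter are at most $\delta_\mu+\zeta$ there, once $z$ is large enough.

The profiles of DP-SGD are bounded by the two profiles of $(P_q^{\otimes n},Q^{\otimes n})$, where $Q=\mathcal N(0,z^2)$ and $P_q=(1-q)Q+q\mathcal N(1,z^2)$ \citep{ZDW22}. If the claim failed, it would fail along a sequence with $z\to\infty$ and $q\sqrt n/z\to\mu_*\le\mu$. Under $Q$, the variable $U=dP_q/dQ-1$ is centered and satisfies
\[
n\EE U^2=nq^2(e^{1/z^2}-1)\to\mu_*^2,\qquad n\EE|U|^3=O(nq^3/z^3)\to0.
\]
Let $R=\prod_{j\le n}(1+U_j)$ for independent copies $U_j$. Lyapunov's theorem and a second-order expansion of the logarithm show that $\log R$ converges in law to $\mathcal N(-\mu_*^2/2,\mu_*^2)$. The two profiles are $1-\EE\min\{R,e^\eps\}$ and $1-\EE\min\{1,e^\eps R\}$. Both converge to $\delta_{\mu_*}\le\delta_\mu$, where $\delta_0:=0$. By monotonicity in $\eps$, the convergence is uniform on $[0,\eps_0]$. This is a contradiction.
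\end{proof}

\section{Proof for Section~\ref{sec:alg}}
\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $h(X)=X+X^2/(2\Delta)$. Let $G_D$ be the sub-probability law of the transcript that results from running DP-SGD on $D$, applying the overlap test, and accepting with probability $e^{-h(X)}$. The algorithm is the completion of $(G_D)$. We check the hypotheses of Lemma~\ref{lem:complete} for $(\rho',\gamma/10)$, where $\rho'=(e^{2\gamma}+4+4\gamma)\rho$. This suffices, since $(1+\gamma/10)\rho'\le(5+7\gamma)\rho$ for $\gamma\le1/10$. The tCDP hypothesis follows from Lemma~\ref{lem:one} when $C$ is large.

\emph{Lost mass.} Given the past and the batches, the fraction in the definition of $X_i$ has law $\mathcal N(s^2/2,s^2)$ with $s\le1/z$. It exceeds $\gamma$ with probability at most $e^{-\gamma^2z^2/8}$ once $z^2\ge1/\gamma$. The overlap of two records is binomial with mean $nq^2\le2\rho z^2$. It exceeds $\Delta z^2$ with probability at most $e^{-2\gamma^2\rho z^2/3}$. For large $C$, the lost mass is therefore at most
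\[
Nn\,e^{-\gamma^2z^2/8}+N^2e^{-2\gamma^2\rho z^2/3}\le e^{-C_1\lambda^2}.
\]

\emph{A pointwise bound.} Let $D'=D\setminus\{x\}$. By convexity, we may fix the pattern of $D'$. We may assume that it passes the overlap test, since otherwise both conditional measures vanish. Let $Q$ be the law of the DP-SGD transcript on $D'$ with this pattern.

A transcript determines all gradients, including the gradients $v_j$ of $x$. It also determines the noise vectors $Z_j$ and the statistic $X$ of the run on $D'$. The conditional version of $G_{D'}$ has density $e^{-h(X)}$ with respect to $Q$. Put
\[
W_j=\exp\Bigl\{\frac{\langle Z_j,v_j\rangle-\|v_j\|^2/2}{z^2}\Bigr\},\qquad
\overline W_j=\min\{W_j,e^\gamma\},\qquad
R=\prod_{j=1}^n(1-q+q\overline W_j).
\]

Suppose that $x$ is sampled at the set of steps $T$ and that the overlap test still passes. The run on $D$ produces the same transcript when its noise is $Z_j-v_j$ for $j\in T$ and $Z_j$ otherwise. Its transcript density with respect to $Q$ is
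\[
\prod_{j\in T}W_j=e^{X_x}\prod_{j\in T}\overline W_j,
\]
because its statistic for $x$ is $X_x=\sum_{j\in T}(\log W_j-\gamma)_+$. Let $X^+\ge X_x$ be the maximal statistic in that run. The statistic of any other record changes by at most $1/z^2$ in each batch shared with $x$, hence by at most $\Delta$ in total. So $X^+\ge(X-\Delta)_+$, and
\[
X_x-h(X^+)\le-\frac{(X^+)^2}{2\Delta}\le-\frac{X^2-2\Delta X}{2\Delta}=2X-h(X).
\]
Sets $T$ that fail the test contribute nothing. Averaging over $T$ shows that the conditional version of $G_D$ has density at most $e^{2X-h(X)}R$.

\emph{Moments.} Since $2\alpha X-h(X)\le2\Delta\alpha^2$, the conditional value of $I_\alpha$ is at most
\[
\EE_Q\bigl[e^{2\alpha X-h(X)}R^\alpha\bigr]\le e^{2\Delta\alpha^2}\,\EE_QR^\alpha .
\]
Under $Q$ and given the past, $W_j=e^{s\xi-s^2/2}$ with $\xi$ standard normal and $s\le1/z$. The function $\ell(\xi)=\log(1-q+q\overline W_j)$ is $(qe^\gamma/z)$-Lipschitz, because $W/(1-q+qW)\le\max\{1,W\}$. Jensen's inequality gives $\EE\ell\le0$. Gaussian concentration for Lipschitz functions then gives $\EE e^{\alpha\ell}\le\exp\{\alpha^2q^2e^{2\gamma}/(2z^2)\}$. Multiplying over the steps yields $\EE_QR^\alpha\le\exp\{e^{2\gamma}\rho\alpha^2\}$. Therefore $I_\alpha(G_D,G_{D'})\le e^{\rho'\alpha^2}$ for all $\alpha>1$.
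\end{proof}

\section{Proof for Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $D_\alpha(P\|Q)\le\rho'\alpha$ for all $\alpha>1$, then every event $E$ with $P(E)>0$ satisfies
\begin{equation}\label{eq:sqrt}
\sqrt{\log(1/Q(E))}\le\sqrt{\log(1/P(E))}+\sqrt{\rho'}.
\end{equation}
Indeed, H\"older's inequality gives $P(E)\le(e^{\rho'\alpha}Q(E))^{1-1/\alpha}$. Take $\alpha=\sqrt{\log(1/Q(E))/\rho'}$ if this exceeds one; otherwise \eqref{eq:sqrt} is trivial.

Let $r=\sqrt{|\mathcal J|}\,qN-3\sqrt{qN+z^2}$. We may assume $r>0$. For a unit vector $v$, let $D_v$ fill every slot with the record whose $j$th vector is $v$ for $j\in\mathcal J$ and $0$ otherwise. Define
\[
\overline Y=|\mathcal J|^{-1/2}\sum_{j\in\mathcal J}Y_j,\qquad
R_d=z(\sqrt d+d^{1/4}),\qquad
E_v=\{\langle\overline Y,v\rangle\ge r,\ \|\overline Y\|\le R_d\}.
\]
Under DP-SGD on $D_v$, the variable $\langle\overline Y,v\rangle$ has mean $\sqrt{|\mathcal J|}\,qN$ and variance at most $qN+z^2$. The norm condition holds with probability tending to one as $d\to\infty$. By Chebyshev's inequality, $E_v$ has probability at least $7/8$ for large $d$.

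Let $\M'$ be the algorithm. On $D_v$, with probability at least $3/8$, its output lies in $E_v$ and its probes with $j\in\mathcal J$ involve at most $B$ slots. Hence there is a set $S$ of $B$ slots such that, with probability at least $1/\{3\binom NB\}$, the output lies in $E_v$ and all those probes fall in $S$. Let $D_{v,S}$ be $D_v$ with the slots outside $S$ emptied. These runs receive the same answers on $D_{v,S}$, so
\[
\M'(D_{v,S})(E_v)\ge\frac1{3\binom NB}.
\]
When $B=N$, this holds with $D_{v,S}=D_v$ and uses no assumption on probes.

For $v$ uniform on the sphere and fixed $\|y\|\le R_d$, the spherical cap bound gives $\Pbb(\langle y,v\rangle\ge r)\le e^{-dr^2/(2R_d^2)}$. Averaging over the output of $\M'$ on the empty dataset, we find $v$ with $\M'(\emptyset)(E_v)\le e^{-dr^2/(2R_d^2)}$. The datasets $D_{v,S}$ and $\emptyset$ are at distance $B$. Group privacy and \eqref{eq:sqrt} give
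\[
\frac{r\sqrt d}{\sqrt2\,R_d}\le\sqrt{\log\Bigl(3\tbinom NB\Bigr)}+B\sqrt\rho .
\]
Letting $d\to\infty$ proves the theorem.
\end{proof}

\end{document}
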